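# A Short Proof of Exponential Quantum Communication Advantage in Distributed Inference and Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Gilboa, Michaeli, Soudry and McClean considered a parameterized circuit that acts on data of size $N$ and is divided between two players. They showed that its loss and gradient can be estimated with polylogarithmic quantum communication, whereas classical players need $\Omega(\sqrt N)$ bits. Their proof rests on two substantial theorems, Raz's lower bound and shadow tomography. We give a short proof that assumes neither. For the lower bound, we hide a noisy Gaussian matrix-vector product among independent decoys, which reduces the analysis of a protocol to the concentration of a Lipschitz function. For the upper bound, we show that a random order and a random threshold are likely to make every measurement in a search nearly deterministic. The only results we quote are Hoeffding's inequality, Gaussian concentration and the Golden–Thompson inequality.

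## 1 Introduction

A model that is too large for one device must be spread over several, and the features passed between them can then dominate the cost of using it. Quantum networks offer a way to compress this traffic, because $N$ features fit into the amplitudes of $\log N$ qubits. The main theorem of Gilboa et al. [1] says that, for a broad class of layered models, this compression gives an exponential saving in both inference and gradient estimation.

A proof has to overcome two difficulties. It must rule out every short classical protocol, however many rounds it uses. It must also extract polynomially many partial derivatives from polylogarithmically many copies of a state, although the relevant measurements do not commute. In [1] the first difficulty is passed to a theorem of Raz [2] and the second to shadow tomography [3, 4]. The reductions are short, and most of the work lies in the cited papers.

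Here we prove the whole theorem from three textbook inequalities. Our contributions are as follows:

- We prove the $\Omega(\sqrt N)$ lower bound by applying one conditioning inequality three times (Lemma 6). The argument needs no harmonic analysis, representation theory or geometry of subsets of the sphere.
- We give a new analysis of the search procedure of Bene Watts and Bostanci [5], using only Hoeffding's inequality, the AM–GM inequality and the triangle inequality (Lemma 4). A standard potential argument then gives the gradient protocol.
- The lower bound has explicit constants, and holds for both problems with one layer and any error $\varepsilon<1$ (Lemma 5). The reductions in [1] take $\varepsilon<1/2$ and use two layers for the gradient.

## 2 Preliminaries

### 2.1 Communication complexity

Classical protocols may use shared randomness and any number of rounds. Their cost is the worst-case number of bits exchanged. Once the randomness is fixed, the transcripts of a $c$-bit protocol partition the inputs into at most $2^c$ *rectangles* $S\times T$, where $S$ is a set of inputs for Alice and $T$ is a set of inputs for Bob.

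In Raz's problem [2], Alice holds a vector and two orthogonal subspaces, and Bob holds an orthogonal matrix. They must decide which subspace is close to the image of the vector. Our hard instances are of this type, and we follow Raz in comparing a planted distribution with a product distribution on each rectangle. His proof includes a lemma, based on a Chernoff bound, that a random subspace samples a subset of the sphere of roughly constant measure well (see [6, Section 2]). Our decoys are a version of that idea, in which the sampling lemma becomes Hoeffding's inequality itself. One must still cope with rectangles of exponentially small measure, and we do so by adding noise and using Gaussian concentration. To our knowledge this route to the separation is new. One of its steps, that a large set of vectors cannot favor any direction strongly, is a familiar principle that also underlies the short lower bounds for Gap Hamming Distance [7, 8].

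Later separations achieve more on the quantum side and use heavier tools. Klartag and Regev [6] obtain $\Omega(N^{1/3})$ for a problem with a one-way quantum protocol, using spherical hypercontractivity and the Radon transform. Wang [9] raises this to $\Omega(\sqrt N)$ using spherical harmonics and moment bounds for Gaussian chaos. Arunachalam, Girish and Lifshitz [10] obtain $\Omega(\sqrt N)$ for a problem solvable with one clean qubit, using hypercontractivity and representations of $SU(N)$. The linear lower bound of Anselm et al. [11] concerns a search problem rather than an expectation value.

### 2.2 Shadow tomography

Shadow tomography, introduced by Aaronson [3], is the task of estimating many expectation values from few copies of a state. The usual scheme keeps a classical hypothesis, searches for an observable that the hypothesis predicts badly, and updates the hypothesis, for example by matrix multiplicative weights [12]. We use this scheme unchanged.

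The delicate step is the search, because each test may disturb the state. It has been handled by a quantum OR bound with binary search [3], and by noisy or softened threshold measurements [4, 13]. Bene Watts and Bostanci [5] instead apply sharp tests in a random order with a random threshold. They analyze this through a theory of blended and random measurements. Our search procedure is essentially theirs, and only its analysis is new. Recent dimension-free bounds [14, 15] take a different route, through pretty good measurements, boosting and the minimax theorem. The results of [4, 5, 13–15] use fewer copies than we do, but any polylogarithmic bound suffices here.

## 3 Distributed learning with quantum circuits

We work in the model of [1]. Notation and the three quoted inequalities are collected in Appendix A.

**Definition 3.1.** Let $|\psi\rangle\in\mathbb C^{N'}$ be a state encoding data of size $N$, where $\log N'=O(\log N)$. Let $A_1,B_1,\dots,A_L,B_L$ be unitaries on $\mathbb C^{N'}$, which may depend on the data. Each has up to $P$ real parameters of its own, and its partial derivatives have operator norm at most $1$. The output state and the loss are

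$$
|\varphi\rangle=A_LB_L\cdots A_1B_1|\psi\rangle,\qquad \mathcal L=\langle\varphi|\mathcal P_0|\varphi\rangle,
$$

where $\mathcal P_0$ is a fixed Pauli matrix on the first qubit. Alice is given descriptions of $|\psi\rangle$ and the $A_\ell$, and Bob is given descriptions of the $B_\ell$.

Some normalization of the derivatives is necessary, since rescaling a parameter rescales the gradient. It is implicit in [1], where the derivatives are turned into measurements for shadow tomography. If the norms are bounded by $\Lambda$ instead of $1$, replace $\varepsilon$ by $\varepsilon/\Lambda$ in Lemma 2. Ref. [1] also asks that the derivatives be anti-Hermitian with two eigenvalues. Our protocols do not need this, and the derivative in our hard instance has this form.

**Problem 1 (Distributed Inference).** Both players must output $\mathcal L$ to within $\varepsilon$.

**Problem 2 (Distributed Gradient Estimation).** Each player must output, to within $\varepsilon$, every partial derivative of $\mathcal L$ with respect to that player's parameters.

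### 3.1 Communication cost of inference and gradient estimation

We begin with the quantum protocols. Throughout, $0<\varepsilon<1$ and $0<\delta\le 1/2$.

**Lemma 1.** *Problem 1 can be solved with probability at least $1-\delta$ using $O(L\log N\log(1/\delta)/\varepsilon^2)$ qubits of communication.*

Proof: Appendix B.

**Lemma 2.** *Problem 2 can be solved with probability at least $1-\delta$ using $\tilde O\big(L^2\log^2N\,\log^3(2P)\,\log^2(L/\delta)/\varepsilon^4\big)$ qubits of communication.*

Proof: Appendix B.

As in [1, 16], the derivatives belonging to one unitary are expectation values in a single state. Lemma 2 therefore comes down to the following form of shadow tomography. In the next two lemmas, $|\chi\rangle\in\mathbb C^D$ is an unknown state, $E_1,\dots,E_M$ are known Hermitian matrices of norm at most $1$, and $D,M\ge2$.

**Lemma 3.** *Given $\tilde O(\log^3M\,\log D\,\log^2(1/\delta)/\varepsilon^4)$ copies of $|\chi\rangle$, one can estimate all the values $\langle\chi|E_i|\chi\rangle$ to within $\varepsilon$, with probability at least $1-\delta$.*

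Proof: Appendix B.

Its main ingredient is a procedure for finding a bad prediction.

**Lemma 4.** *Let $e_1,\dots,e_M$ be known real numbers, and put $d_i=\langle\chi|E_i|\chi\rangle-e_i$. There is a procedure that uses $O(\log^3M/\varepsilon^2)$ copies of $|\chi\rangle$ and returns at most one index. If $\max_i d_i>\varepsilon$, then with probability at least $1/4$ it returns an index with $d_i>\varepsilon/2$.*

Proof: Appendix B.

We turn to classical protocols, for which a single layer is already hard.

**Lemma 5.** *Let $N\ge2$ be a power of two and let $0<\gamma\le1/2$. A classical protocol that solves Problem 1 or Problem 2 with probability at least $1/2+\gamma$ on every input has cost at least*

$$
\frac{\gamma^2(1-\varepsilon)}{12}\sqrt N-6 .
$$

*This holds even with $L=P=1$, $N'=N$ and amplitude-encoded data.*

Proof: Appendix B.

We obtain this by a reduction from the following testing problem, which has parameters $m,n\ge1$ and $0<\sigma\le1$.

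**Problem 3 (Planted Product).** Alice holds $x\in\{\pm1/\sqrt m\}^m$ and $y_1,\dots,y_m\in\mathbb R^n$, and Bob holds $G\in\mathbb R^{n\times m}$. They must distinguish two distributions.

- Under $\mu_0$ all the inputs are independent. The vector $x$ is uniform, $G$ has independent standard Gaussian entries, and $y_j\sim\mathcal N(0,(1+\sigma^2)I_n)$.
- Under $\mu_1$ the inputs are first drawn from $\mu_0$. Then one uniformly chosen $y_j$ is replaced by $Gx+\sigma z$, where $z$ is an independent standard Gaussian vector.

**Lemma 6.** *Consider a classical $c$-bit protocol for Problem 3 whose messages are measurable and whose last bit says whether it accepts. Then*

$$
\Pr_{\mu_0}[\mathrm{accept}]-\Pr_{\mu_1}[\mathrm{accept}]\le\frac{c+4}{\sigma\sqrt m}.
$$

Proof: Appendix B.

The noise and the decoys have separate purposes. The noise makes the law of the planted vector a Lipschitz function of $G$. As a result, conditioning on Bob's side of a large rectangle barely changes this law for most $x$ on Alice's side. The decoys prevent Alice from exploiting the small change that remains.

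Together these lemmas give the main theorem of [1].

**Theorem 1** (cf. [1, Theorem 2]). *Let $L,P\ge1$, with $L=O(\mathrm{polylog}\,N)$ and $P=O(\mathrm{poly}\,N)$. For any fixed $\varepsilon<1$ and any fixed success probability above $1/2$, each of Problems 1 and 2 requires $\Omega(\sqrt N)$ bits of classical communication. For all $\varepsilon$ and $\delta$, both can be solved with probability at least $1-\delta$ using $O(\mathrm{polylog}(N,1/\delta)\,\mathrm{poly}(1/\varepsilon))$ qubits.*

*Proof.* The upper bounds are Lemmas 1 and 2. For the lower bound, apply Lemma 5 to the largest power of two not exceeding $N$. Pad the data with zeros, and supply any further layers or parameters by Pauli rotations set to angle zero. ∎

## 4 Discussion

The proof recovers the main theorem of [1] in full, and it also reproves the bound of Raz that is used there. Indeed, with high probability the instances of Lemma 5 place $B_1|\psi\rangle$ close to one of two orthogonal $N/2$-dimensional subspaces known to Alice.

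Some auxiliary statements of [1] go beyond its main theorem, and we have not reproved them. They include a running time for gradient estimation, a lower bound on the number of rounds, and sharper logarithmic factors ($\log^2P$ where we have $\log^3P$, and one fewer factor of $\log(L/\delta)$).

Our hard instances use two quantum messages. It would be interesting to know whether a similar smoothing argument gives a short proof of the one-message separations of [6, 9].

## A Notation and standard inequalities

We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_F$ for the Frobenius norm. The Pauli matrices are $X,Y,Z$, and $|+\rangle=(|0\rangle+|1\rangle)/\sqrt2$. The notation $\tilde O$ hides factors polynomial in $\log(1/\varepsilon)$ and in $\log\log$ of the dimension.

Call a real random variable $\xi$ *$s$-subgaussian* if both $\Pr[\xi\ge t]$ and $\Pr[\xi\le-t]$ are at most $e^{-t^2/(2s^2)}$ for all $t>0$. We quote three results.

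- **Hoeffding's inequality** [17, Theorem 2.8]. Let $\xi$ be a sum of independent variables, the $j$-th of which lies in an interval of length $2s_j$. Then $\xi-\mathbb E\xi$ is $(\sum_js_j^2)^{1/2}$-subgaussian.
- **Gaussian concentration** [17, Theorem 5.6]. If $G$ is a standard Gaussian vector and $f$ is $s$-Lipschitz in the Euclidean norm, then $f(G)-\mathbb Ef(G)$ is $s$-subgaussian.
- **The Golden–Thompson inequality** [18, Section IX.3]. For Hermitian $H,H'$, we have $\operatorname{tr}e^{H+H'}\le\operatorname{tr}(e^He^{H'})$.

We also use two standard calculations. If $\xi$ is $s$-subgaussian and $S$ is an event of probability $\alpha>0$, then

$$
\big(\mathbb E[\xi\mid S]\big)^2\le\mathbb E[\xi^2\mid S]\le\int_0^\infty\min\Big(1,\frac2\alpha e^{-u/(2s^2)}\Big)\,du=2s^2\ln\frac{2e}{\alpha}. \tag{A.1}
$$

Next, let $q_w$ denote the density of $\mathcal N(w,\sigma^2I_n)$. For every measurable $K\subseteq\mathbb R^n$,

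$$
\Big|\int_K(q_w-q_{w'})\Big|\le\Pr_{g\sim\mathcal N(0,1)}\Big[|g|\le\frac{\|w-w'\|}{2\sigma}\Big]\le\frac{\|w-w'\|}{2\sigma}. \tag{A.2}
$$

The first inequality holds because the extremal $K$ is the half-space $\{q_w>q_{w'}\}$. The second holds because the density of $g$ is below $1/2$.

## B Proofs

**Proof of Lemma 1.** The players prepare a copy of $|\varphi\rangle$ by passing a register of $\log N'$ qubits between them $2L$ times. Alice measures $\mathcal P_0$ on $\lceil2\ln(2/\delta)/\varepsilon^2\rceil$ copies and sends Bob the outcomes. By Hoeffding's inequality, their average is within $\varepsilon$ of $\mathcal L$ with probability at least $1-\delta$. ∎

**Proof of Lemma 2.** We use the reduction of [1, 16]. Let $C$ be one of the $2L$ unitaries. Write $|\varphi\rangle=WC|u\rangle$, where $|u\rangle$ is the state entering $C$ and $W$ is the rest of the circuit. Define

$$
|u'\rangle=W^\dagger\mathcal P_0WC|u\rangle,\qquad
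|\chi\rangle=\frac{|0\rangle|u\rangle+|1\rangle|u'\rangle}{\sqrt2},\qquad
E_i=|1\rangle\langle0|\otimes\partial_iC+|0\rangle\langle1|\otimes(\partial_iC)^\dagger,
$$

where $i$ ranges over the parameters of $C$. The owner of $C$ knows the $E_i$, and $\|E_i\|=\|\partial_iC\|\le1$. By the product rule,

$$
\partial_i\mathcal L=2\operatorname{Re}\langle u'|\partial_iC|u\rangle=2\langle\chi|E_i|\chi\rangle .
$$

To prepare $|\chi\rangle$, the players prepare $|+\rangle|u\rangle$ and apply the factors of $W^\dagger\mathcal P_0WC$ in turn, controlled on the extra qubit. This costs $O(L\log N)$ qubits per copy. The owner of $C$ collects the copies and applies Lemma 3 to the $\pm E_i$, with error $\varepsilon/2$ and failure probability $\delta/(2L)$. Summing the costs and the failure probabilities over the $2L$ unitaries proves the lemma. ∎

**Proof of Lemma 3.** By doubling $M$, we may assume that the list of observables is closed under negation. Put $\eta=\varepsilon/8$ and $T=\lfloor\eta^{-2}\ln D\rfloor+1$. Choose an integer $s=O(\log(T/\delta))$ such that

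$$
T\big((3/4)^s+2se^{-s}\big)\le\delta .
$$

Start from the matrix $H=0$ and perform at most $T$ stages of the following form.

1. Set $\rho=e^H/\operatorname{tr}e^H$ and $e_i=\operatorname{tr}(\rho E_i)$. Let $d_i$ be as in Lemma 4.
2. Run the procedure of Lemma 4 on fresh copies $s$ times. For each returned index $i$, estimate $d_i$ by measuring $E_i$ on $\lceil2s/\eta^2\rceil$ fresh copies.
3. If some estimate exceeds $3\eta$, add $\eta E_i$ to $H$ for one such $i$. Otherwise output $e_1,\dots,e_M$ and stop.

By Lemma 4, Hoeffding's inequality and a union bound, the following both hold with probability at least $1-\delta$:

- every estimate is accurate to within $\eta$;
- every stage with $\max_id_i>\varepsilon$ finds an index with $d_i>4\eta$.

Assume that they do. Then the algorithm can produce an output only when $\max_i d_i\le\varepsilon$, and closure under negation makes this output correct. Also, every update uses an index with $d_i>2\eta$.

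To see that an output is produced, consider

$$
\Phi=\ln\operatorname{tr}e^H-\langle\chi|H|\chi\rangle .
$$

Initially $\Phi=\ln D$. It is never negative, because $\ln\operatorname{tr}e^H$ is at least the largest eigenvalue of $H$. By Golden–Thompson and the bound $e^{\eta E_i}\preceq(1+\eta^2)I+\eta E_i$, an update changes $\Phi$ by at most

$$
\ln\operatorname{tr}(\rho e^{\eta E_i})-\eta\langle\chi|E_i|\chi\rangle\le\eta^2-\eta d_i<-\eta^2 .
$$

Hence there are fewer than $T$ updates. The number of copies used is $O(Ts(\log^3M+s)/\varepsilon^2)$, which is within the stated bound. ∎

**Proof of Lemma 4.** Put

$$
R=\lceil\log_2M\rceil,\qquad w=\frac{\varepsilon}{4R},\qquad k=\Big\lceil\frac{4\ln(4M)}{w^2}\Big\rceil,\qquad t_r=\frac\varepsilon2+2rw\quad(0\le r\le R).
$$

Let $\Psi=|\chi\rangle^{\otimes k}$, and let $\bar E_i$ be the average of $E_i$ over the $k$ tensor factors.

Choose $r\in\{1,\dots,R\}$ uniformly, and independently put the indices in a uniformly random order. *Test $i$* is the two-outcome projective measurement that accepts on the eigenspaces of $\bar E_i$ with eigenvalue greater than $e_i+t_r-w$. Apply the tests in order to the same $k$ registers, and return the first index whose test accepts.

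Suppose that $\max_id_i>\varepsilon$. The sets $S_r=\{i:d_i>t_r\}$ satisfy $S_0\supseteq\dots\supseteq S_R\ne\emptyset$. Call our random choices *good* if the earliest member of $S_{r-1}$ in the order belongs to $S_r$. By the AM–GM inequality, this has probability

$$
\frac1R\sum_{r=1}^R\frac{|S_r|}{|S_{r-1}|}\ge\Big(\frac{|S_R|}{|S_0|}\Big)^{1/R}\ge M^{-1/R}\ge\frac12 .
$$

Fix good choices, and let that earliest member be in position $j$. It has $d_i>t_r$, while every index before it has $d_i\le t_r-2w$. Let $Q_1,\dots,Q_{j-1}$ be the rejecting projectors of the first $j-1$ tests, and let $Q_j$ be the accepting projector of the $j$-th.

In the state $\Psi$, each $\bar E_i$ is distributed as an average of $k$ independent variables in $[-1,1]$ with mean $e_i+d_i$. Hoeffding's inequality therefore gives

$$
\|\Psi-Q_l\Psi\|^2\le e^{-kw^2/2}\le(4M)^{-2}\qquad(1\le l\le j).
$$

Since projectors are contractions, telescoping gives

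$$
\|\Psi-Q_j\cdots Q_1\Psi\|\le\sum_{l=1}^j\|\Psi-Q_l\Psi\|\le\frac14 .
$$

So the index in position $j$, which has $d_i>\varepsilon/2$, is returned with probability $\|Q_j\cdots Q_1\Psi\|^2\ge9/16$. The overall success probability is at least $9/32>1/4$. ∎

**Proof of Lemma 5.** Put $n=N/2$, $m=\lfloor\gamma(1-\varepsilon)n/8\rfloor$ and $\sigma^2=m/n$. We may assume $m\ge2$, since otherwise the claimed bound is negative.

*The circuit.* The players turn their inputs to Problem 3 into a circuit without communicating. Alice forms the orthogonal projector $\Pi$ onto the span of $y_1,\dots,y_m$, and the reflection $F=2\Pi-I$. Bob forms the isometry $V=G(G^TG)^{-1/2}$, which exists almost surely. He extends its columns by Gram–Schmidt to an $n\times n$ orthogonal matrix $U$. With $x$ padded by zeros to length $n$, they set

$$
|\psi\rangle=|+\rangle|x\rangle,\qquad B_1=I\otimes U,\qquad A_1(\theta)=e^{i\theta\,(Y\otimes F)/2},\qquad\mathcal P_0=Z\otimes I .
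$$

The matrix $Y\otimes F$ squares to the identity and anticommutes with $\mathcal P_0$. Hence $A_1^\dagger\mathcal P_0A_1=\cos\theta\,Z\otimes I+\sin\theta\,X\otimes F$. Writing $v=Vx$, we obtain

$$
\mathcal L=\tau\sin\theta,\qquad\text{where }\ \tau=v^TFv=2\|\Pi v\|^2-1\in[-1,1].
$$

For Problem 1 take the fixed unitary $A_1(\pi/2)$, so that $\mathcal L=\tau$. For Problem 2 take $\theta=0$, so that $\partial_\theta A_1=\frac i2\,Y\otimes F$ and $\partial_\theta\mathcal L=\tau$. In either case, a successful run gives Alice $\tau$ to within $\varepsilon$.

*The gap.* Under $\mu_0$, the projector $\Pi$ has rank $m$, has a rotation-invariant law, and is independent of the unit vector $v$. Thus $\mathbb E_{\mu_0}\|\Pi v\|^2=m/n$.

For $\mu_1$, let $\Sigma=G^TG/n$, so that $G/\sqrt n=V\Sigma^{1/2}$. The entries of $I-\Sigma$ have mean zero, with variance $2/n$ on the diagonal and $1/n$ off it. Using $|1-\sqrt\lambda|\le|1-\lambda|$ and $\mathbb E\,xx^T=I/m$, we get

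$$
\mathbb E\Big\|v-\frac{Gx}{\sqrt n}\Big\|^2=\mathbb E\|(I-\Sigma^{1/2})x\|^2\le\frac{\mathbb E\|I-\Sigma\|_F^2}{m}=\frac{m+1}n .
$$

Under $\mu_1$ the range of $\Pi$ contains $(Gx+\sigma z)/\sqrt n$, and $1-\|\Pi v\|^2$ is the squared distance from $v$ to this range. Hence $\mathbb E_{\mu_1}(1-\|\Pi v\|^2)\le(m+1)/n+\sigma^2$. Altogether,

$$
\mathbb E_{\mu_0}(1+\tau)+\mathbb E_{\mu_1}(1-\tau)\le\frac{6m+2}{n}\le\frac{7m}n . \tag{B.1}
$$

To avoid assuming that the given protocol is measurable, let the players first round $\Pi$ and $U$ to fixed finite nets of projectors and orthogonal matrices. The protocol then sees only finitely many inputs. For fine enough nets, $\tau$ moves by at most $m/(2n)$, so the left side of (B.1) stays at most $8m/n$. Markov's inequality now gives

$$
\mu_0[\tau\ge-\varepsilon]+\mu_1[\tau\le\varepsilon]\le\frac{8m}{(1-\varepsilon)n}\le\gamma .
$$

*The reduction.* Run the given $c$-bit protocol, and let Alice send one more bit, accepting if her estimate is negative. Then

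$$
\Pr_{\mu_0}[\mathrm{accept}]\ge\tfrac12+\gamma-\mu_0[\tau\ge-\varepsilon],\qquad
\Pr_{\mu_1}[\mathrm{accept}]\le\tfrac12-\gamma+\mu_1[\tau\le\varepsilon].
$$

The difference is at least $\gamma$, so Lemma 6 gives

$$
c+5\ge\gamma\sigma\sqrt m=\frac{\gamma m}{\sqrt n}\ge\frac{\gamma^2(1-\varepsilon)}{8\sqrt2}\sqrt N-1 .
$$

Since $8\sqrt2<12$, the lemma follows. ∎

**Proof of Lemma 6.** Let $q$ be the density of $\mathcal N(0,(1+\sigma^2)I_n)$, and let $q_w$ be as in (A.2). For every fixed $x$ the vector $Gx$ is standard Gaussian, so $\mathbb E_G\,q_{Gx}=q$. The density of $\mu_1$ with respect to $\mu_0$ is $\frac1m\sum_jq_{Gx}(y_j)/q(y_j)$.

Fix a rectangle $S\times T$ whose sides have probabilities $\alpha,\beta>0$ under $\mu_0$. Put $a=\ln(2e/\alpha)$ and $b=\ln(2e/\beta)$. Write $\mathbb E_S$ and $\mathbb E_T$ for expectation under $\mu_0$ over Alice's input conditioned on $S$ and over Bob's input conditioned on $T$. For each $x$ define

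$$
p_x=\mathbb E_T\,q_{Gx},\qquad K_x=\{p_x<q\},\qquad h_x=\Big(1-\frac{p_x}q\Big)\mathbf 1_{K_x},\qquad\Delta(x)=\int_{K_x}(q-p_x).
$$

Since $\mu_0$ is a product measure,

$$
1-\frac{\mu_1(S\times T)}{\alpha\beta}=\mathbb E_S\,\frac1m\sum_j\Big(1-\frac{p_x(y_j)}{q(y_j)}\Big)\le\mathbb E_S\,\frac1m\sum_jh_x(y_j). \tag{B.2}
$$

We bound the right side by applying (A.1) to each of the three parts of the input.

*The decoys.* Under $\mu_0$ and given $x$, the variables $h_x(y_j)$ are independent, lie in $[0,1]$ and have mean $\Delta(x)$. By Hoeffding's inequality, their average minus $\Delta(x)$ is $\frac1{2\sqrt m}$-subgaussian. This remains true after averaging over $x$, so (A.1) gives

$$
\mathbb E_S\,\frac1m\sum_jh_x(y_j)\le\mathbb E_S\,\Delta(x)+\sqrt{\frac a{2m}} . \tag{B.3}
$$

*The vector.* For fixed $u\in\mathbb R^m$, Hoeffding's inequality shows that $\langle u,x\rangle$ is $\|u\|/\sqrt m$-subgaussian. Applying (A.1) to each row of a fixed $n\times m$ matrix $\Gamma$ and summing gives

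$$
\mathbb E_S\|\Gamma x\|^2\le\frac{2a}m\|\Gamma\|_F^2 . \tag{B.4}
$$

*The matrix.* Keeping the sets $K_x$ fixed, define for every $G\in\mathbb R^{n\times m}$

$$
f(G)=\mathbb E_S\int_{K_x}(q-q_{Gx}).
$$

Then $\mathbb E_Tf=\mathbb E_S\,\Delta(x)$. The unconditional mean of $f$ is zero, because $\mathbb E_G\,q_{Gx}=q$. By (A.2), Cauchy–Schwarz and (B.4),

$$
|f(G)-f(G')|\le\frac{\mathbb E_S\|(G-G')x\|}{2\sigma}\le\frac1\sigma\sqrt{\frac a{2m}}\;\|G-G'\|_F .
$$

Gaussian concentration and (A.1) therefore give

$$
\mathbb E_S\,\Delta(x)=\mathbb E_Tf\le\frac1\sigma\sqrt{\frac{ab}m}. \tag{B.5}
$$

*Summing over rectangles.* Since $b\ge1\ge\sigma$, the bounds (B.3) and (B.5) show that (B.2) is at most $2\sqrt{ab}/(\sigma\sqrt m)$. Moreover, $2\sqrt{ab}\le a+b\le4+\ln\frac1{\alpha\beta}$. So every rectangle $\mathcal R$ with $\mu_0(\mathcal R)>0$ satisfies

$$
\mu_0(\mathcal R)-\mu_1(\mathcal R)\le\frac{\mu_0(\mathcal R)}{\sigma\sqrt m}\Big(4+\ln\frac1{\mu_0(\mathcal R)}\Big).
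$$

Fix the randomness of the protocol and sum this over the accepting rectangles. Those of $\mu_0$-measure zero contribute nothing. The right side is nonnegative, so its sum may be extended to all the rectangles of the protocol. Their masses form a distribution on at most $2^c$ points, whose entropy is at most $c\ln2\le c$. The total is thus at most $(c+4)/(\sigma\sqrt m)$, and averaging over the randomness completes the proof. ∎
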